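\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\aqed}{\hfill$\triangleleft$}
\newcommand{\eps}{\varepsilon}
\newcommand{\f}{\hat f}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathcal T}
\renewcommand{\P}{\mathbf P}

\title{Partially ordered test statistics and p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurevich and Vovk showed that a test statistic with values in a short linear order gives valid p-values, and exact ones after randomization. We replace shortness by necessary and sufficient conditions, and we extend the theorem to partial orders. For orders of bounded width, and for orders without infinite antichains, we determine exactly which distributions the randomized p-value can then have.
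\end{abstract}

\setlength{\epigraphwidth}{0.65\textwidth}
\epigraph{\ldots there are some pairs of probabilities between the members of which no comparison of magnitude is possible\ldots}{John Maynard Keynes, 1921}

\section{Introduction}

A test statistic $f$ turns an outcome $x$ into the p-value
\begin{equation}\label{eq:p}
  \f(x)=\P[f\le f(x)].
\end{equation}
Gurevich and Vovk studied this formula for statistics with a linearly ordered codomain. They call the codomain \emph{short} if it contains no copy of the first uncountable ordinal $\omega_1$ or of its reverse. Their main result \cite[Theorems 3.3, 3.6, 4.3, and 5.3]{GV} says that, for a short codomain, $\f$ is valid: $\P[\f\le\eps]\le\eps$, with equality on the range of $\f$. Furthermore, $\f$ is uniformly distributed if ties have probability zero or are broken at random. Every linear order containing $\omega_1$ carries some invalid statistic, and they regard their generalization as arguably maximal. Two questions remain. Exactly which statistics obey the theorem? And what becomes of the theorem if two values of $f$ may be incomparable?

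The first question has a simple answer. Call a set of outcomes \emph{ascending} if it is not null and each of its points is ranked by $f$ strictly below almost all of its points; define \emph{descending} sets symmetrically. For an arbitrary linear codomain, $\f$ is valid if and only if there is no ascending set (Theorem~\ref{thm:valid}). The randomized p-value is uniform if and only if there is no set of either kind, in which case we call $f$ \emph{essentially short}. This happens precisely when ``$f(x)\le f(y)$'' is an event for two independent outcomes $x$ and $y$ (Theorem~\ref{thm:randomized}).

The second question takes up most of this article. Formula \eqref{eq:p} loses its validity even for very simple partial orders.

\begin{example}
An experiment produces a grade $i\in\{1,2\}$ and a measurement $z\in[0,1]$, independent and uniform under the null hypothesis. Small values of either count against the hypothesis, and no trade-off between them is specified. Thus $f=(i,z)$ is ordered coordinatewise. The value of $\f$ is $z/2$ for $i=1$ and $z$ for $i=2$, so that $\P[\f\le\eps]=3\eps/2$ for $\eps\le1/2$.\aqed
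\end{example}

The loss is controlled by the \emph{width} $w$ of the codomain, the supremum of the sizes of its antichains. In the absence of ascending sets,
\begin{equation}\label{eq:tilde}
  \tilde f(x)=\min\bigl(w\,\P[f\le f(x)],\ 1-\P[f>f(x)]\bigr)
\end{equation}
is valid, with no correction for taking the minimum. For $w=\infty$ only the second term is used, and for $w=1$ we get \eqref{eq:p} back. The rule is optimal in the sense of Proposition~\ref{prop:optimal}.

Our main result is the counterpart of uniformity. For the distribution function $K:\R\to[0,1]$ of a $[0,1]$-valued random variable, put
\[
  M_K(t)=\sup_{s<t}\frac{K(t)-K(s)}{t-s}.
\]
The distribution functions of the randomized p-values of essentially short statistics whose codomain has width at most $w<\infty$ are \emph{exactly} those with
\begin{equation}\label{eq:width}
  K(t)\ge t\quad\text{and}\quad M_K(t)\le w\qquad\text{for all }t\in[0,1].
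\end{equation}
For codomains without infinite antichains, such as $\N^d$ ordered coordinatewise, they are \emph{exactly} those with
\begin{equation}\label{eq:narrow}
  K(t)\ge t\quad\text{and}\quad M_K(t)<\infty\qquad\text{for all }t\in[0,1]
\end{equation}
(Theorems \ref{thm:laws}, \ref{thm:converse}, and \ref{thm:randomized}). When $w=1$, the only solution of \eqref{eq:width} is the uniform distribution. Condition \eqref{eq:narrow} implies absolute continuity. It allows $K$ to have an infinite derivative from the right, but not from the left.

The later results on general ordered spaces that we know of, such as \cite[Theorem~2.4]{CM}, obtain uniformity for special linear orders. Appendix~\ref{app:history} describes this work and the sources of our tools.

\section{Test statistics}

\subsection{Nominal test statistics}

As in \cite{GV}, a \emph{trial} is a probability space $\T=(\Omega,\Sigma,\P)$. We complete all trials, including products; this does not change the probability of any original event. Outer probability is denoted by $\P^*$, and a set $A$ is \emph{null} if $\P^*(A)=0$. Every $A\subseteq\Omega$ has a \emph{hull}, an event $H\supseteq A$ such that
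\[
  \P^*(A\cap E)=\P(H\cap E)\qquad\text{for all events }E.
\]
In particular, $E\mapsto\P^*(A\cap E)$ is a finite measure.

From now on $R$ is a partially ordered set and $w\in\{1,2,\dots,\infty\}$ is its width, unless $w$ is specified otherwise. We say that $R$ is \emph{narrow} if it has no infinite antichain. It is \emph{$\omega_1$-short} if it has no strictly increasing $\omega_1$-sequence, and \emph{short} if it has no strictly decreasing one either.

\begin{definition}
A function $f:\Omega\to R$ is a \emph{nominal test statistic} if $[f\le r]$ and $[f>r]$ are events for all $r\in R$.
\end{definition}

For linear $R$ the two sets are complementary, so every nominal test statistic in the sense of \cite{GV} qualifies. Throughout, $f$ denotes a nominal test statistic with codomain $R$.

We transfer the order to $\Omega$: the notations $x\le y$, $x<y$, $x\sim y$, and $x\parallel y$ mean that $f(x)$ is at most, less than, equal to, and incomparable with $f(y)$, respectively. We write $[\le x]$ for $\{y:y\le x\}$, and similarly for the other relations. For every $x$, the three events $[\le x]$, $[>x]$, and $[\parallel x]$ partition $\Omega$. A set $D\subseteq\Omega$ is a \emph{down-set} if $[\le x]\subseteq D$ for all $x\in D$. A nonempty set is \emph{directed} if any two of its points have a common upper bound in it.

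\subsection{Essentially short test statistics}

\begin{definition}
A non-null set $A\subseteq\Omega$, not necessarily an event, is \emph{ascending} if $A\setminus[>x]$ is null for all $x\in A$, and \emph{descending} if $A\setminus[<x]$ is null for all $x\in A$. The statistic $f$ is \emph{essentially short} if it has neither ascending nor descending sets.
\end{definition}

The \emph{comparison set} of $f$ is $\Gamma=\{(x,y)\in\Omega^2:x\le y\}$.

\begin{proposition}\label{prop:sufficient}
If $R$ is $\omega_1$-short then $f$ has no ascending sets. Each of the following conditions makes $f$ essentially short.
\begin{enumerate}
\item $R$ is short.
\item $\P$ is atomless on the $\sigma$-algebra $\Sigma_f$ generated by the sets $[f\le r]$ and $[f>r]$.
\item $\Gamma$ is an event of $\T\times\T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given countably many points of an ascending set $A$, almost all points of $A$ exceed all of them. Transfinite recursion thus produces a strictly increasing $\omega_1$-sequence. This proves the first assertion and, by symmetry, the sufficiency of~1.

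Assume 2, and let $A$ be ascending or descending. For every down-set $D$, one of $A\cap D$ and $A\setminus D$ is null. Indeed, if $A$ is ascending and has a point outside $D$ then $A\cap D$ is null; if $A$ is descending and has a point in $D$ then $A\setminus D$ is null. The sets with this property form a $\sigma$-algebra, which therefore includes $\Sigma_f$. Split $\Omega$ into finitely many members of $\Sigma_f$ of probability less than $\P^*(A)$. One of them must contain almost all of $A$, which is impossible.

Assume 3. Then $S=\{(x,y):x<y\}$, the difference of $\Gamma$ and its transpose, is an event. Let $A$ be ascending, with hull $H$. By Fubini's theorem, the function $x\mapsto\P(H\setminus[>x])$ is defined almost everywhere and measurable. It vanishes almost everywhere on $A$, and hence on $H$. So $S$ has full measure in $H\times H$. The same is then true of the transpose of $S$, which is disjoint from $S$, a contradiction. For a descending set, use $[<x]$ in place of $[>x]$.
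\end{proof}

\begin{example}
Let $\T$ be the unit square with Lebesgue measure, and let $\rho$ be an injection of $[0,1]$ into an ordinal. Order the values of $f(a,b)=(a,\rho(b))$ lexicographically. Condition~2 holds, so $f$ is essentially short. After any null set is discarded, some vertical line still has uncountably many points, and so the range of $f$ still contains a copy of $\omega_1$.\aqed
\end{example}

The absence of ascending sets provides points that are nearly maximal.

\begin{lemma}\label{lem:max}
If $f$ has no ascending sets then $\inf_{x\in A}\P^*(A\cap[>x])=0$ for every nonempty $A\subseteq\Omega$.
\end{lemma}

\begin{proof}
Let $\mu(E)=\P^*(A\cap E)$, and suppose that $\mu[>x]\ge\delta>0$ for all $x\in A$. Choose $x_1<x_2<\cdots$ in $A$ so that
\[
  \mu[>x_{n+1}]\le\inf\{\mu[>y]:y\in A,\ y>x_n\}+1/n.
\]
The event $E=\bigcap_n[>x_n]$ satisfies $\mu(E)=\lim_n\mu[>x_n]\ge\delta$. For $y\in A\cap E$ we have $[>y]\subseteq E$ and $\mu[>y]\ge\mu[>x_{n+1}]-1/n$ for all $n$. Hence $\mu(E\setminus[>y])=0$, and $A\cap E$ is ascending.
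\end{proof}

\subsection{Narrow codomains}

Our first lemma is a known fact of order theory, implicit in Erd\H os and Tarski \cite{ET} and explicit in Bonnet \cite{Bonnet}. We include the proof.

\begin{lemma}\label{lem:directed}
If $R$ is narrow then every $A\subseteq\Omega$ is a union of finitely many directed sets, at most $w$ in number.
\end{lemma}

\begin{proof}
Work inside $A$. Call two points \emph{compatible} if they have a common upper bound, and call $z$ \emph{simple} if any two points $\ge z$ are compatible. Incompatible points are incomparable.

For every point $x_0$ there is a simple point $z\ge x_0$. Otherwise we could choose, for $n=0,1,\dots$, incompatible points $x_{n+1},y_{n+1}\ge x_n$, and $y_1,y_2,\dots$ would be pairwise incompatible.

Take a maximal set of pairwise incompatible simple points. It is finite, say $\{z_1,\dots,z_k\}$, and $k\le w$. Let $A_i$ consist of the points compatible with $z_i$. By maximality and the previous paragraph, the sets $A_i$ cover $A$. Two points of $A_i$ have upper bounds $\ge z_i$, and these have a common upper bound because $z_i$ is simple. That bound belongs to $A_i$, so $A_i$ is directed.
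\end{proof}

Call $B\subseteq\Omega$ an \emph{almost chain} if $B\cap[\parallel x]$ is null for every $x\in B$.

\begin{lemma}\label{lem:chain}
If $R$ is narrow and $A$ is not null, there is an event $E$ such that $A\cap E$ is a non-null almost chain.
\end{lemma}

\begin{proof}
Let $A_0=A$. As long as $A_n$ is not an almost chain, choose $x_n\in A_n$ for which $A_{n+1}=A_n\cap[\parallel x_n]$ is not null. The points $x_n$ are pairwise incomparable, so the process stops.
\end{proof}

\begin{lemma}\label{lem:cofinal}
Suppose that $R$ is narrow and $f$ has no ascending sets.
\begin{enumerate}
\item Every down-set is an event. Hence every monotone real function on $\Omega$ is measurable.
\item Every directed set $A$ contains points $x_1\le x_2\le\cdots$ such that $A\setminus\bigcup_n[\le x_n]$ is null.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be any nonempty set. Among the countable unions of sets $[\le x]$ with $x\in A$ there is one, say $E=\bigcup_n[\le a_n]$, of the greatest probability. Then $[\le x]\setminus E$ is null for every $x\in A$. If $A\setminus E$ were not null, it would include a non-null almost chain $B$. For $x\in B$, both $B\cap[\le x]$ and $B\cap[\parallel x]$ would be null, so $B$ would be ascending. Thus $A\setminus E$ is null.

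If $A$ is a down-set then $E\subseteq A$, which gives~1. If $A$ is directed, choose $x_1\le x_2\le\cdots$ in $A$ with $x_n\ge a_n$, which gives~2.
\end{proof}

For narrow codomains, the last condition of Proposition~\ref{prop:sufficient} is also necessary.

\begin{theorem}\label{thm:comparison}
A nominal test statistic with a narrow codomain is essentially short if and only if its comparison set is an event of $\T\times\T$.
\end{theorem}

\begin{proof}
Only the ``only if'' part remains. By Lemma~\ref{lem:chain}, a maximal disjoint family of non-null events that are almost chains covers $\Omega$ up to a null set. The family is countable. So it suffices to fix one member $B$ and show that $\Gamma\cap(\Omega\times B)$ is an event.

The function $h(y)=\P(B\cap[\le y])$ is monotone and hence measurable. For $y,y'\in B$,
\begin{equation}\label{eq:h}
  \P\bigl((B\cap[\le y'])\setminus[\le y]\bigr)>0
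  \quad\Longrightarrow\quad y<y'\ \text{ and }\ h(y)<h(y').
\end{equation}
Indeed, the set on the left contains a point $z$ comparable with $y$, and then $y<z\le y'$. In particular, $h(y)<h(y')$ implies $y<y'$.

First consider a non-null level set $L=B\cap[h=c]$. By \eqref{eq:h}, the sets $L\cap[\le y]$ with $y\in L$ agree up to null sets. Let $L_0$ be one of them. For every $y\in L$, the set $L\setminus L_0$ meets both $[\le y]$ and $[\parallel y]$ in null sets. As it cannot be ascending, it is null. Thus
\begin{equation}\label{eq:level}
  L\setminus[\le y]\text{ is null for every }y\in L.
\end{equation}
Since $L$ is not descending, \eqref{eq:level} shows that $L\cap[\sim y_1]$ is non-null for some $y_1\in L$. Using \eqref{eq:level} again, we see that $y_1\le y$ for every $y\in L$, and that $y\le y_1$ for almost every $y\in L$. Therefore $\Gamma\cap(\Omega\times L)$ differs from $[\le y_1]\times L$ by a null set.

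There are only countably many non-null level sets. Remove them from $B$, and call the remainder $B'$. The function
\[
  \tau(x)=\inf\{h(y):y\in B,\ x\le y\},\qquad\text{with }\inf\emptyset=2,
\]
is monotone and hence measurable. Let $y\in B$. If $x\le y$ then $\tau(x)\le h(y)$. If $\tau(x)<h(y)$ then $x\le y'$ for some $y'\in B$ with $h(y')<h(y)$, and so $x\le y$. Hence, within $\Omega\times B'$, the set $\Gamma$ lies between the events $\{\tau(x)<h(y)\}$ and $\{\tau(x)\le h(y)\}$. Their difference is null by Fubini's theorem, because all level sets of $h$ in $B'$ are null.
\end{proof}

It would not be enough to assume that all antichains are countable. The following example uses Sierpi\'nski's order \cite{Sierpinski:1933}.

\begin{example}\label{ex:Sierpinski}
Let $\Omega\subseteq[0,1]$ have the least possible cardinality among the sets of positive outer Lebesgue measure, and let $\P$ be normalized outer measure on the traces of Lebesgue measurable sets. Well-order $\Omega$ so that all proper initial segments have smaller cardinality, and are therefore null. Put $x\prec y$ if $x$ precedes $y$ both in the well-order and as a real number, and let $f$ be the identity map to $(\Omega,\prec)$.

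Chains embed into $\R$, so the codomain is short. Antichains are well ordered by the reverse order of the reals, so they are countable. The points below $x$ form a null set, and the points above $x$ form $\Omega\cap(x,1]$ up to a null set. Thus $f$ is a nominal test statistic with $\f=0$ everywhere. The two iterated integrals of the indicator of $\Gamma$ are $0$ and $1/2$, so $\Gamma$ is not an event.\aqed
\end{example}

\section{Induced test statistics and valid p-values}

In a partial order, the outcomes incomparable with $x$ may or may not be counted as being as extreme as $x$. Accordingly $f$ induces two monotone functions,
\[
  \f(x)=\P[\le x]\qquad\text{and}\qquad\check f(x)=1-\P[>x].
\]
As in \eqref{eq:tilde}, let $\tilde f=\min(w\f,\check f)$ for $w<\infty$ and $\tilde f=\check f$ for $w=\infty$.

\begin{definition}
A function $g:\Omega\to[0,\infty)$ is \emph{valid} if $\P^*[g\le\eps]\le\eps$ for all $\eps\ge0$. Following \cite{GV}, a measurable valid function with values in $[0,1]$ is a \emph{p-function}. It is \emph{range-exact} if equality holds for all $\eps$ in its range, and \emph{exact} if it is uniformly distributed on $[0,1]$.
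\end{definition}

\begin{theorem}\label{thm:valid}
For any nominal test statistic $f$, conditions 1 and 2 below are equivalent. If the codomain is linear, all four are equivalent.
\begin{enumerate}
\item $f$ has no ascending sets.
\item $\tilde f$ is valid, and the same holds when $\P$ is replaced throughout by $\P(\cdot\mid H)$ for any event $H$ of positive probability.
\item $\f$ is a range-exact p-function.
\item $\f$ is valid.
\end{enumerate}
\end{theorem}

\begin{proof}\mbox{}
\begin{description}
\item[$1\implies2$] If $A$ is ascending for $\P(\cdot\mid H)$ then $A\cap H$ is ascending for $\P$. So it is enough to treat $\P$ itself. Let $A=[\tilde f\le\eps]$ be nonempty, let $m=\P^*(A)$, and fix $\delta>0$. Put
\[
  A'=\{x\in A:w\f(x)>m-\delta\}
\]
if $w<\infty$, and $A'=A$ otherwise. The set $A'$ is nonempty. Indeed, for finite $w$, Lemma~\ref{lem:directed} gives a directed subset of $A$ of outer probability at least $m/w$, and by Lemma~\ref{lem:cofinal} the supremum of $\f$ on that subset is at least $m/w$.

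By Lemma~\ref{lem:max}, some $x\in A'$ satisfies $\P^*(A'\cap[>x])<\delta$. Since $\f$ is monotone, $A'\cap[>x]=A\cap[>x]$. Hence
\[
  m\le\P(\Omega\setminus[>x])+\P^*(A\cap[>x])<\check f(x)+\delta.
\]
Together with $x\in A'$, this gives $\eps\ge\tilde f(x)>m-\delta$. Let $\delta\to0$.

\item[$2\implies1$] Let $A$ be ascending, with hull $H$. For $x\in A$ the set $H\setminus[>x]$ is null. Under $\P(\cdot\mid H)$, therefore, $\check f$ and $\tilde f$ vanish on $A$, whose outer probability is~$1$.
\end{description}
Now let $R$ be linear, so that $\tilde f=\f$. Clearly 3 implies 4.
\begin{description}
\item[$1\implies3$] The function $\f$ is valid by 2 and measurable by Lemma~\ref{lem:cofinal}. If $\eps=\f(x)$ then $[\f\le\eps]$ includes the event $[\le x]$ of probability $\eps$.

\item[$4\implies1$] Let $A$ be ascending and $t=\sup_A\f$. Choose $x_n\in A$ with $\f(x_n)\to t$, and let $E=\bigcup_n[\le x_n]$. Then $\P(E)\ge t$, the set $A\cap E$ is null, and $\f\le t$ on $E\cup A$. Hence $\P^*[\f\le t]\ge t+\P^*(A)>t$.\qedhere
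\end{description}
\end{proof}

If condition 1 holds and $R$ is narrow, Lemma~\ref{lem:cofinal} shows that $\tilde f$ is measurable, and so is a p-function. No monotone way of combining $\f$ and $\check f$ gives smaller p-values at positive arguments.

\begin{proposition}\label{prop:optimal}
Let $w\in\{1,2,\dots,\infty\}$, and let $\psi:[0,1]^2\to[0,\infty)$ be nondecreasing in each argument. Suppose that $\psi(\f,\check f)$ is valid for all nominal test statistics with a finite codomain of width at most $w$. Then $\psi(a,b)\ge\min(wa,b)$ for all $a,b\in(0,1]$.
\end{proposition}

\begin{proof}
Let $m=\min(wa,b)$, and choose a positive integer $k\le w$ with $m/k\le a$. Let $f$ take $k$ incomparable values with probability $m/k$ each, and one value above them with probability $1-m$. With probability at least $m$ we have $(\f,\check f)=(m/k,m)$, and so $\psi(\f,\check f)\le\psi(a,b)$. Validity gives $m\le\psi(a,b)$.
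\end{proof}

\section{Diffuse test statistics and their p-values}

We call $f$ \emph{diffuse} if every set $[f=r]$ is null. For short linear codomains this agrees with the terminology of \cite{GV}, by Lemma~4.1 there.

\subsection{Restrictions on the distribution}

\begin{lemma}\label{lem:down}
Let $f$ be diffuse and essentially short, with a narrow codomain. If $s\in\R$ and a down-set $D$ meets $[\f>s]$, then $\P(D\cap[\f\le s])\ge s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cofinal}, $f$ is also a nominal test statistic for the reversed order. Apply Lemma~\ref{lem:max} to that order and to the event $A=D\cap[\f>s]$. For every $\delta>0$ we obtain $y\in A$ with $\P(A\cap[<y])<\delta$. Since $[\sim y]$ is null and $[\le y]\subseteq D$,
\[
  s<\P[\le y]\le\P(D\setminus A)+\delta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:laws}
Let $f$ be diffuse and essentially short, with a narrow codomain of width $w$. Then $\f$ is measurable, and its distribution function $K$ satisfies \eqref{eq:narrow} and is absolutely continuous. If $w<\infty$ then $K$ satisfies \eqref{eq:width}, so that $\f$ has a density bounded by $w$. If $w=1$ then $\f$ is an exact p-function.
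\end{theorem}

\begin{proof}
Measurability follows from Lemma~\ref{lem:cofinal}. Fix $t\in[0,1]$. If $[\f>t]$ is empty then $K(t)=1$; otherwise Lemma~\ref{lem:down} applies to $D=\Omega$. In both cases $K(t)\ge t$.

If $\f(x)\le t$ and $s<t$ then
\begin{equation}\label{eq:principal}
  \P\bigl([\le x]\cap[\f>s]\bigr)\le t-s.
\end{equation}
This is trivial if the set is empty, and otherwise it follows from Lemma~\ref{lem:down} with $D=[\le x]$. By Lemma~\ref{lem:directed}, $[\f\le t]$ is a union of directed sets $A_1,\dots,A_k$, where $k\le w$ is finite and does not depend on $s$. By Lemma~\ref{lem:cofinal}, each $A_i$ is covered, up to a null set, by an increasing sequence of sets $[\le x]$ with $\f(x)\le t$. So \eqref{eq:principal} yields $\P^*(A_i\cap[\f>s])\le t-s$. Summing over $i$, we get $K(t)-K(s)\le k(t-s)$, that is, $M_K(t)\le k$.

It follows that $K$ is continuous from the left, and so continuous, with $K(0)=0$. The sets $C_m=\{t\in[0,1]:M_K(t)\le m\}$, $m=1,2,\dots$, are closed and cover $[0,1]$. If a bounded interval $J$ with left end $s$ meets $C_m$, and $t=\sup(J\cap C_m)$, then
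\[
  \P[\f\in J\cap C_m]\le K(t)-K(s)\le m|J|.
\]
Thus the distribution of $\f$ is absolutely continuous on every $C_m$, and so on $[0,1]$. Finally, for $w=1$ we have $t\le K(t)=K(t)-K(0)\le t$.
\end{proof}

\begin{remark}
Suppose that $R$ is linear and $\P$ is atomless on $\Sigma_f$. No member of $\Sigma_f$ splits a set $[f=r]$, so $f$ is diffuse. By Proposition~\ref{prop:sufficient} and Theorem~\ref{thm:laws}, $\f$ is exact, however long $R$ may be. Thus Theorem~4.3 of \cite{GV} needs no shortness when $R$ carries the $\sigma$-algebra generated by the segments $(-\infty,r]$. Proposition~4.4 of \cite{GV} should be read with ``diffuse'' in our sense: the measure in its proof has no point masses but takes only two values.
\end{remark}

\subsection{Realizing a given distribution}

We now show that there are no further restrictions. The order will be defined by a sequence of threshold functions, supplied by the next lemma.

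\begin{lemma}\label{lem:thresholds}
Let the distribution function $K$ of a $[0,1]$-valued random variable satisfy \eqref{eq:narrow}. There are continuous nondecreasing functions $G_0,G_1,\dots$ on $[0,1]$ with these properties.
\begin{enumerate}
\item $0\le G_0\le G_1\le\dots\le K$.
\item For each $t$ we have $G_j(t)=K(t)$ for all sufficiently large $j$.
\item If $K(t)<K(t')$ then $G_j(t)<G_j(t')$ for all $j$.
\item $\sum_{j\ge0}2\cdot3^{-j-1}G_j(t)=t$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
As above, $K$ is continuous and $K(0)=0$. For real $m\ge1$ and $t\in[0,1]$ put
\[
  K_m(t)=\min_{0\le s\le t}\bigl(K(s)+m(t-s)\bigr).
\]
Then $K_m(0)=0$ and $K_m(t)\le K(t)$, with equality once $m\ge M_K(t)$. Since $K(s)\ge s$, we have $K_1(t)=t$. As a function of $m$, the number $K_m(t)$ is nondecreasing and concave, being a minimum of nondecreasing affine functions.

Fix $t<t'$ and write $\Delta_m=K_m(t')-K_m(t)$. Using the minimizer for $t$ as a candidate for $t'$, we get $\Delta_m\le m(t'-t)$. We claim that
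\begin{equation}\label{eq:increments}
  \Delta_m\ge0,\qquad\Delta_{2m}\le2\Delta_m,\qquad\text{and}\qquad\Delta_m>0\ \text{ if }K(t)<K(t').
\end{equation}
Let $s$ be a minimizer for $K_m(t')$. If $s\le t$ then $s$ is a candidate for $K_m(t)$, so $\Delta_m=m(t'-t)$, and all three assertions follow. If $s>t$ then
\[
  \Delta_m=\bigl(K(s)-K_m(t)\bigr)+m(t'-s).
\]
Both terms are nonnegative, and they can both vanish only if $s=t'$ and $K(t')=K(t)$. Moreover,
\[
  \Delta_{2m}\le K(s)+2m(t'-s)-K_{2m}(t)\le\bigl(K(s)-K_m(t)\bigr)+2m(t'-s)\le2\Delta_m.
\]
This proves \eqref{eq:increments}. In particular, every $K_m$ is continuous.

Define
\[
  H_j=K_{2^j},\qquad G_j=\tfrac12(3H_j-H_{j+1}).
\]
By \eqref{eq:increments}, every increment of $G_j$ is at least half the corresponding increment of $H_j$. So $G_j$ is nondecreasing and satisfies~3, and $G_j\ge G_j(0)=0$. We also have $G_j\le H_j\le K$. Concavity in $m$ gives $H_{j+2}-H_{j+1}\le2(H_{j+1}-H_j)$, whence
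\[
  G_{j+1}-G_j=\tfrac32(H_{j+1}-H_j)-\tfrac12(H_{j+2}-H_{j+1})\ge0.
\]
This proves~1. Property~2 holds as soon as $2^j\ge M_K(t)$. The series in~4 telescopes:
\[
  \sum_{j\ge0}\bigl(3^{-j}H_j(t)-3^{-j-1}H_{j+1}(t)\bigr)=H_0(t)=t.\qedhere
\]
\end{proof}

Let $\bar\T$ be the product of $\T$ and the segment $[0,1]$ with Lebesgue measure. Its outcomes are pairs $(x,u)$, where $u$ is an independent random number.

\begin{theorem}\label{thm:converse}
Let $g:\Omega\to[0,1]$ be measurable, with distribution function $K$ satisfying \eqref{eq:narrow}. There is a diffuse nominal test statistic $f$ on $\bar\T$, with a short narrow codomain, such that $\f(x,u)=g(x)$ for all $(x,u)$. If $K$ satisfies \eqref{eq:width} for a positive integer $w$, the codomain can be chosen of width at most $w$.
\end{theorem}

\begin{proof}
If \eqref{eq:width} holds with $w=1$ then $g$ is uniform, and $f(x,u)=g(x)$ will do. In the other cases we choose an integer $b\ge2$ and continuous nondecreasing functions $0\le G_0\le G_1\le\dots\le K$ on $[0,1]$ such that
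\begin{equation}\label{eq:sum}
  \sum_{j\ge0}(b-1)b^{-j-1}G_j(t)=t.
\end{equation}
For the first assertion of the theorem, take $b=3$ and the functions of Lemma~\ref{lem:thresholds}. For the second, take
\[
  b=w,\qquad G_0(t)=\frac{wt-K(t)}{w-1},\qquad G_1=G_2=\dots=K.
\]
Here $G_0(0)=0$, the bound $M_K\le w$ makes $G_0$ nondecreasing, and $K(t)\ge t$ gives $G_0\le K$. In both cases set $G_\infty=K$.

\emph{The order.} Let $\Xi=\{0,\dots,b-1\}^{\N}$, and let $n(\xi,\zeta)\in\{0,1,\dots,\infty\}$ be the length of the longest common prefix of $\xi,\zeta\in\Xi$. Order $\Xi$, and then $R=[0,1]\times\Xi$, lexicographically. Define
\[
  (s,\xi)\prec(t,\zeta)\iff(s,\xi)<_{\mathrm{lex}}(t,\zeta)\ \text{ and }\ K(s)\le G_{n(\xi,\zeta)}(t).
\]
To check transitivity, let $(r,\xi)\prec(s,\eta)\prec(t,\zeta)$. Then $r\le s\le t$, so
\[
  K(r)\le G_{n(\xi,\eta)}(s)\le G_{n(\xi,\eta)}(t)
  \quad\text{and}\quad
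  K(r)\le K(s)\le G_{n(\eta,\zeta)}(t).
\]
As $n(\xi,\zeta)\ge\min(n(\xi,\eta),n(\eta,\zeta))$, we get $K(r)\le G_{n(\xi,\zeta)}(t)$. Thus $\prec$ is a strict partial order, and it is a Borel relation. Both $[0,1]$ and $\Xi$ embed into $\R$, and lexicographic products of two short linear orders are short \cite[Lemma~5.1]{GV}. Hence $<_{\mathrm{lex}}$ is short, and so is $\prec$.

\emph{The p-value.} Let $\xi(u)$ be the sequence of base-$b$ digits of $u$, with any fixed convention in the ambiguous cases, and put $f(x,u)=(g(x),\xi(u))$. This is a nominal test statistic with codomain $(R,\prec)$. Since $K$ is continuous, $f$ is diffuse and $K(g)$ is uniform on $[0,1]$. The inequality $K(g)<G_j(t)$ implies $g<t$. Therefore
\[
  \P[g<t\text{ and }K(g)\le G_j(t)]=G_j(t).
\]
For each fixed $\zeta$, the event $n(\xi(u),\zeta)=j$ has probability $(b-1)b^{-j-1}$ and is independent of $g$. By \eqref{eq:sum}, the event $[f\preceq(t,\zeta)]$ has probability $t$. Thus $\f(x,u)=g(x)$.

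\emph{The antichains.} For the second choice of the functions $G_j$, the points of $R$ with a given first digit form a chain, so the width is at most $w$.

For the first choice, consider any infinite sequence of distinct points $(t_i,\xi_i)$. We must find two comparable ones. Passing to a subsequence, assume that $t_i\to t$. Let $t_*$ be the least point of $[0,1]$ with $K(t_*)=K(t)$, and choose $N$ with $G_N(t_*)=K(t_*)$. Since $G_N$ is nondecreasing and $G_N\le K$,
\begin{equation}\label{eq:flat}
  G_N(s)=K(t)\quad\text{whenever }s\in[0,1]\text{ and }K(s)=K(t).
\end{equation}
Passing to a further subsequence, assume that all $\xi_i$ have the same first $N$ digits, so that $G_{n(\xi_i,\xi_k)}\ge G_N$ for all $i$ and $k$. There are three possibilities.
\begin{itemize}
\item $K(t_i)=K(t)$ for all $i$. By \eqref{eq:flat}, any two of our points are comparable.
\item $K(t_i)<K(t)$ for some $i$. We have $G_N(t_k)\to G_N(t)=K(t)$. So for large $k$ both $t_i<t_k$ and $K(t_i)<G_N(t_k)$, and $(t_i,\xi_i)\prec(t_k,\xi_k)$.
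\item $K(t_i)>K(t)$ for some $i$. By property~3 of Lemma~\ref{lem:thresholds}, $G_N(t_i)>G_N(t)=K(t)$. So for large $k$ both $t_k<t_i$ and $K(t_k)<G_N(t_i)$, and $(t_k,\xi_k)\prec(t_i,\xi_i)$.\qedhere
\end{itemize}
\end{proof}

\begin{example}
Let $U$ be uniform on $[0,1]$. On $[0,1/2]$, the variables $U^2/2$ and $(1-U^2)/2$ have distribution functions $\sqrt{2t}$ and $1-\sqrt{1-2t}$. Both satisfy $K(t)\ge t$, and their densities are mirror images of each other. The first is the distribution of $\f$ for a diffuse statistic with a short narrow codomain, necessarily of infinite width. The second is not, because $M_K(1/2)=\infty$.\aqed
\end{example}

\section{Randomized p-values}

To break ties we need them to be measurable. So in this section we assume that all sets $[f=r]$ are events. By Lemma~\ref{lem:cofinal}, this is automatic for essentially short statistics with narrow codomains.

Following \cite{GV}, we treat randomization as a passage to the statistic $F(x,u)=(f(x),u)$ on $\bar\T$. Here $(r,u)\le(r',u')$ means that $r<r'$, or that $r=r'$ and $u\le u'$. Then $F$ is a diffuse nominal test statistic, and the \emph{randomized p-value} is
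\[
  \hat F(x,u)=\P[<x]+u\,\P[\sim x].
\]
Antichains of $R\times[0,1]$ project injectively onto antichains of $R$. So randomization preserves both narrowness and width.

\begin{theorem}\label{thm:randomized}
For a statistic $f$ as above, with a narrow codomain of width $w$, the following conditions are equivalent.
\begin{enumerate}
\item $f$ is essentially short.
\item The comparison set of $f$ is an event of $\T\times\T$.
\item $\hat F$ is measurable, and its distribution function satisfies \eqref{eq:narrow}, as well as \eqref{eq:width} if $w<\infty$.
\item $[\hat F=t]$ is null for every $t$.
\end{enumerate}
For a linear codomain, condition 3 says that $\hat F$ is an exact p-function. Every distribution on $[0,1]$ satisfying \eqref{eq:narrow}, respectively \eqref{eq:width}, is that of $\hat F$ for some $f$ whose codomain is short and narrow, respectively short and of width at most $w$.
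\end{theorem}

\begin{proof}
Conditions 1 and 2 are equivalent by Theorem~\ref{thm:comparison}, and 3 implies 4 because \eqref{eq:narrow} makes $K$ continuous.
\begin{description}
\item[$2\implies3$] The comparison set of $F$ is given by ``$x<y$, or else $x\sim y$ and $u\le v$'', and so is an event. By Proposition~\ref{prop:sufficient}, $F$ is essentially short. Apply Theorem~\ref{thm:laws} to $F$.

\item[$4\implies1$] If $A$ is ascending, let $t=\sup_{x\in A}\P[\le x]$, choose points $x_n\in A$ along which the supremum is approached, and put $A'=A\cap\bigcap_n[>x_n]$. If $A$ is descending, let $t=\inf_{x\in A}\P[<x]$, choose $x_n\in A$ along which the infimum is approached, and put $A'=A\cap\bigcap_n[<x_n]$. In both cases $A'$ is not null, and
\[
  t\le\P[<y]\le\P[\le y]\le t\qquad\text{for all }y\in A'.
\]
So $\hat F=t$ on the non-null set $A'\times[0,1]$.
\end{description}
The last assertion follows from Theorem~\ref{thm:converse}, since randomization does not change the p-values of a diffuse statistic.
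\end{proof}

Example~\ref{ex:Sierpinski} shows that without narrowness condition 1 implies none of the others. We can also say which codomains are safe for all trials at once.

\begin{corollary}
Let $R$ be a partially ordered set and $k$ a positive integer.
\begin{enumerate}
\item The function $k\f$ is valid for all $R$-valued nominal test statistics on all trials if and only if $R$ is $\omega_1$-short and has width at most $k$.
\item The randomized p-value has a density bounded by $k$ for all such statistics with measurable ties if and only if $R$ is short and has width at most $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:sufficient} and Theorems \ref{thm:valid} and~\ref{thm:randomized}. If $f$ is uniform on an antichain of size $k+1$ then $k\f=k/(k+1)$, and $\hat F$ has density $k+1$ on its support. For the remaining cases we use the trial of \cite[Example~1.1]{GV}, namely $\omega_1$ with probability $0$ for countable sets and $1$ for their complements. A strictly increasing map $f:\omega_1\to R$ gives $\f=\hat F=0$, and a strictly decreasing one gives $\hat F=1$.
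\end{proof}

\section{A summary}

The theorem of Gurevich and Vovk assumes that the codomain is short and linear. For linear codomains, Theorems \ref{thm:valid} and \ref{thm:randomized} identify the largest classes of statistics with valid p-values and with exact randomized p-values. Linearity is not needed for validity, provided that \eqref{eq:tilde} is used in place of \eqref{eq:p}. For essentially short statistics, uniformity gives way to \eqref{eq:width} when the width is finite, and to \eqref{eq:narrow} when all antichains are finite. By Theorem~\ref{thm:converse}, neither condition can be strengthened. Like \cite{GV}, we have considered only simple null hypotheses.

\appendix
\section{Earlier work}\label{app:history}

For real-valued statistics the uniformity of randomized p-values is classical; see R\"uschendorf \cite{Rueschendorf} for a proof and the appendix of \cite{GV} for the history. Nominal test statistics, p-functions, and the role of $\omega_1$ are taken from \cite{GV}. G\'alvez-Rodr\'iguez and S\'anchez-Granero \cite{GS} develop distribution functions and their inverses on linearly ordered topological spaces. Covington and Miller \cite[Theorem~2.4]{CM} prove the uniformity of the randomized transform for linear orders on standard Borel spaces that have a Borel embedding into $\R$. They also consider partial orders, which they treat through linear extensions of that kind.

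When the codomain is $\R^d$ with the coordinatewise order, the distribution function of $\f$ is known as the Kendall distribution function \cite{GR}. The inequality $K(t)\ge t$ is well known in that setting. Nelsen et al.\ \cite{Nelsen} showed that every distribution on $[0,1]$ satisfying it occurs already for $\R^2$, which has uncountable antichains. The same distributions appear as degree distributions in Janson's theory of poset limits \cite{Janson:2011,Janson:2012}. There the measurability of the order relation is part of the definition, and limits of semiorders are represented by a single threshold function. The order in Theorem~\ref{thm:converse} combines a sequence of such thresholds. We have not found conditions \eqref{eq:width} and \eqref{eq:narrow} in this literature.

Apart from Lemma~\ref{lem:directed} and the order in Example~\ref{ex:Sierpinski}, we have borrowed two classical ideas. The conflict between well-orderings and Fubini's theorem, which underlies part~3 of Proposition~\ref{prop:sufficient}, goes back to Sierpi\'nski \cite{Sierpinski:1920}. The functions $K_m$ in Lemma~\ref{lem:thresholds} are the usual Lipschitz envelopes of $K$, closely related to F.~Riesz's rising sun lemma.

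\begin{thebibliography}{10}

\bibitem{Bonnet}
Robert Bonnet.
\newblock On the cardinality of the set of initial intervals of a partially ordered set.
\newblock In {\em Infinite and Finite Sets}, volume~10 of {\em Colloquia Mathematica Societatis J\'anos Bolyai}, pages 189--198. North-Holland, Amsterdam, 1975.

\bibitem{CM}
Christian~T. Covington and Jeffrey~W. Miller.
\newblock Order invariance of the generalized {R}osenblatt transform on standard {B}orel spaces.
\newblock arXiv:2610.38818, 2026.

\bibitem{ET}
Paul Erd\H{o}s and Alfred Tarski.
\newblock On families of mutually exclusive sets.
\newblock {\em Annals of Mathematics}, 44:315--329, 1943.

\bibitem{GS}
J.~F. G\'alvez-Rodr\'iguez and M.~A. S\'anchez-Granero.
\newblock The distribution function of a probability measure on a linearly ordered topological space.
\newblock arXiv:1904.05616, 2019.

\bibitem{GR}
Christian Genest and Louis-Paul Rivest.
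\newblock On the multivariate probability integral transformation.
\newblock {\em Statistics and Probability Letters}, 53:391--399, 2001.

\bibitem{GV}
Yuri Gurevich and Vladimir Vovk.
\newblock Test statistics and p-values.
\newblock arXiv:1702.02590, 2017.
\newblock Statement numbers refer to the 2017 text.

\bibitem{Janson:2011}
Svante Janson.
\newblock Poset limits and exchangeable random posets.
\newblock {\em Combinatorica}, 31:529--563, 2011.

\bibitem{Janson:2012}
Svante Janson.
\newblock Limits of interval orders and semiorders.
\newblock {\em Journal of Combinatorics}, 3:163--183, 2012.

\bibitem{Nelsen}
Roger~B. Nelsen, Jos\'e~Juan Quesada-Molina, Jos\'e~Antonio Rodr\'iguez-Lallena, and Manuel \'Ubeda-Flores.
\newblock Kendall distribution functions.
\newblock {\em Statistics and Probability Letters}, 65:263--268, 2003.

\bibitem{Rueschendorf}
Ludger R\"uschendorf.
\newblock On the distributional transform, {S}klar's theorem, and the empirical copula process.
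\newblock {\em Journal of Statistical Planning and Inference}, 139:3921--3927, 2009.

\bibitem{Sierpinski:1920}
Wac{\l}aw Sierpi\'nski.
\newblock Sur les rapports entre l'existence des int\'egrales $\int_0^1f(x,y)\,dx$, $\int_0^1f(x,y)\,dy$ et $\int_0^1dx\int_0^1f(x,y)\,dy$.
\newblock {\em Fundamenta Mathematicae}, 1:142--147, 1920.

\bibitem{Sierpinski:1933}
Wac{\l}aw Sierpi\'nski.
\newblock Sur un probl\`eme de la th\'eorie des relations.
\newblock {\em Annali della Scuola Normale Superiore di Pisa (2)}, 2:285--287, 1933.

\end{thebibliography}
\end{document}
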